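# Echo-Audit: An Optimally Resilient and Bit-Efficient Byzantine-tolerant Distributed Machine Learning Algorithm in Single-Hop Radio Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed machine learning (DML) with a parameter server and $n$ workers that share a radio channel. Up to $f$ workers are Byzantine. The cost function is strongly convex on $\mathbb R^d$ with condition number $\kappa$, and the standard deviation of a stochastic gradient is at most $\sigma$ times the norm of the true gradient. Zhang and Tseng proved that their algorithm Echo-CGC converges linearly in mean square when $f<n/(4.12\kappa)$ and $\sigma<1/\sqrt n$.

Our algorithm, Echo-Audit, converges linearly for every $f<n/2$ and every $\sigma$. Suppose the workers together transmit $b$ bits per round. After a start-up period, the mean-square error at round $T$ decays as $e^{-\Omega(T/\tau)}$, where
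$$\tau=\sqrt\kappa\left(1+\frac{\sigma^2}{n}+\frac db+\sigma\sqrt{\frac db}\right)+\frac{\sigma^2}{n-2f}.$$
We prove a lower bound of the same form without the factor $\sqrt\kappa$. For every fixed $\kappa\ge2$, and for $d\ge n$, this determines the optimal convergence exponent up to a constant factor.

## 1 Introduction

Wireless devices that train a model together face three obstacles: transmissions cost energy, gradients are noisy, and some devices may be compromised. The remedies conflict. Averaging out noise requires hearing from many workers. Compressing their messages adds noise, and noise gives faulty workers room to hide.

Zhang and Tseng [1] studied this problem in the single-hop radio network. Their algorithm Echo-CGC combines the CGC filter [2] with short messages that refer to overheard gradients. Their main theorem requires $f<n/(4.12\kappa)$ and $\sigma<1/\sqrt n$. Its contraction factor for the mean-square error is no smaller than $1-\kappa^{-2}$. Their bound on the number of uncompressed gradients per round is at best of order $1+\kappa^2\sigma^2n$, and faulty workers can add $f$ more. We ask for the best linear rate that is possible with a given number of faults and bits.

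**Recent Development in Distributed Machine Learning.** Byzantine tolerance has since been combined with compression [6, 7, 8] and with client sampling [9]. These methods are not accelerated. When $f=\Theta(n)$, the bounds for Byz-DASHA-PAGE [6] and RoSDHB [7] deteriorate in proportion to the compression ratio; see the comparison in [7]. Accelerated Byzantine-tolerant methods [10, 11] send uncompressed vectors. These papers also cover heterogeneous data or non-convex costs, which we do not consider. That a worker's past behavior helps to limit its influence is known from [3, 4, 5].

Without faults, acceleration under relative noise is due to Vaswani, Bach and Schmidt [12]. Shadowheart SGD [13] balances batching against compression for non-convex costs, and its complexity has terms analogous to the four in our parenthesis. Its lower bound concerns methods that communicate through a given compressor. Information-theoretic bounds for bit-limited optimization with additive noise appear in [14, 15]. The factor $n-2f$ is known in the error exponent of binary hypothesis testing with Byzantine sensors [16]. We know of no earlier result that determines the linear rate under faults, relative noise and a bit budget together.

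**Single-Hop Radio Network.** Every worker hears every message, and we use this for auditing. A worker can compare overheard messages with messages that it generates from its own samples, without transmitting anything. It finds the time for this by auditing only one part in $n$ of the execution.

**Main Contributions.** Put
$$\tau^*=1+\frac{\sigma^2}{n-2f}+\frac db+\sigma\sqrt{\frac db},$$
so that $\tau^*\le\tau\le2\sqrt\kappa\,\tau^*$.

- Echo-Audit has error $e^{-\Omega(T/\tau)}$ for all $n>2f$, $\sigma$ and $\kappa$ (Theorem 7). The bound applies after $O(n(f+1)(n+\log\kappa)\,\tau)$ rounds, a cost that does not depend on the target accuracy.
- For $\kappa\ge2$ and $d\ge n$, every algorithm has worst-case error $e^{-O(1+T/\tau^*)}$. No algorithm converges if $n\le2f$ (Theorem 10).
- A simpler variant has no start-up period (Theorem 8). In the regime $\sigma<1/\sqrt n$ of [1], with $b=d$, it reduces the error by a factor $\varepsilon$ in $O(\sqrt\kappa\log(2\kappa)\log(2/\varepsilon))$ rounds for every $f<n/2$.

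Our bounds leave a gap of at most $O(\sqrt\kappa)$ in the exponent. Our absolute constants are large, so the results concern orders of growth.

Several ingredients are borrowed. We use accelerated steps as in [19], an encoding built from random rotations [20] and rounding to powers of two [21], and backtracking as in noisy search [22]. Running sums of gradients and of inner products were used to expose faulty workers in [3]. Validators appear in [17], and reputation scores based on trusted data in [18]. Our audit needs neither trusted data nor access to another worker's samples. Its errors have exponential tails although the gradients have only two moments, and the mean-square rate depends on this.

## 2 Preliminaries

### 2.1 Models

**Single-Hop Radio Network.** As in [1], every transmission reaches the server and all workers unchanged, senders are authenticated, and a TDMA schedule prevents collisions. We call everything transmitted so far the *public history*.

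**Stochastic Gradient Descent and Parameter Server.** The server is fault-free, has no data, and seeks $w^*=\arg\min_{w\in\mathbb R^d}Q(w)$. A round has three parts.

1. The server broadcasts a message, which may include random coins.
2. Each worker draws at most one stochastic gradient, at a point determined by the public history.
3. Workers transmit in slots whose owners and lengths are determined by the public history.

After $T$ rounds the server outputs an estimate $w^T$.

**Fault Model.** An unknown fixed set $\mathcal B$ of at most $f$ workers is Byzantine, and $\mathcal H$ is its complement. The adversary knows $Q$ and all samples and coins drawn so far. It chooses what is sent in the slots of $\mathcal B$. Missing or malformed messages are replaced by a default valid message.

**Communication Complexity.** Following [1], we count only the workers' transmissions. The slots of one round hold $b$ bits in total, including the slots of faulty workers.

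Compared with Echo-CGC, our algorithm uses public coins, an adjustable schedule, a bound on the initial distance, and gradients at previously broadcast points. The variant in Theorem 8 does not need the last feature. The lower bound allows all four.

### 2.2 Assumptions and Notations

The first two assumptions collect Assumptions 1–5 of [1]. We drop their Assumption 6, which is $\sigma<1/\sqrt n$.

**Assumption 1 (Smoothness and strong convexity).** $Q$ is $\mu$-strongly convex, and $\nabla Q$ is $L$-Lipschitz. We write $\kappa=L/\mu$.

**Assumption 2 (IID batches with bounded variance).** A stochastic gradient $g$ at $w$ is a fresh independent sample from a distribution that depends only on $w$. It satisfies
$$\mathbb Eg=\nabla Q(w),\qquad \mathbb E\|g-\nabla Q(w)\|^2\le\sigma^2\|\nabla Q(w)\|^2.$$

**Assumption 3 (Initial point and budget).** A point $w^0$ and a number $R\ge\|w^0-w^*\|$ are known, and $b\ge n\log_2\log_2(4n\kappa)$.

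**Notation.** The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. The algorithm knows $n,f,L,\mu,\sigma$ and uses the following parameters.

| Symbol | Value | Meaning |
|---|---|---|
| $m$ | $n-2f$ | margin of the fault-free majority |
| $k$ | $\lceil n/4\rceil$ | team size |
| $B$ | $\lceil1+\sigma^2/n+d/b+\sigma\sqrt{d/b}\,\rceil$ | gradients per message |
| $q$ | $\min\{d,\lceil Bb/n\rceil\}$ | signs per message |
| $N$ | $\lceil16\sqrt\kappa\,\rceil$ | steps per epoch |
| $\ell$ | $n+\lceil4\log_2(9\kappa)\rceil$ | epochs per segment |
| $\theta_i$ | $LR\,2^{-i\ell/4}$ | gradient threshold at level $i\in\mathbb Z$ |
| $\xi$ | small absolute constant, at most $1/16$ | largest norm of a message |
| $P$ | large absolute integer | messages per team member per step |
| $I$ | $\lceil\log_2(NnP)\rceil$ | range of encoded lengths |

We fix $\xi$ and $P$ in Section 4.1. Note that $\theta_i/\theta_{i+1}\ge9\kappa$.

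## 3 Our Algorithm: Echo-Audit

The execution is divided into *segments*, which the workers lead in round-robin order. Each worker keeps a private score for every worker, initially zero. The leader selects the $k$ workers with its lowest scores as the *team* $S$. The team computes a candidate point, all workers vote on it, and the leader later audits the team.

### Algorithm Description

**Encoding.** To encode $x\in\mathbb R^d$, take fresh, uniformly random orthonormal vectors $\omega_1,\dots,\omega_q$ supplied by the server. Let $\eta_d$ be the mean absolute value of a coordinate of a uniform unit vector. Set
$$\omega=\frac1{\sqrt q}\sum_{i=1}^q\operatorname{sign}\langle\omega_i,x\rangle\,\omega_i,\qquad \lambda=\frac{\|x\|}{\eta_d\sqrt q},$$
with $\operatorname{sign}0=1$. Round $\lambda$ at random, without bias, to a neighboring element $\hat\lambda$ of $\{0\}\cup\{\xi2^i:i\ge-I\}$.

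The *unclipped encoding* is $\hat\lambda\omega$, and the *message* is $\min\{\hat\lambda,\xi\}\,\omega$. A message takes $q+\lceil\log_2(I+2)\rceil$ bits. Every decoded message, even a faulty one, has norm at most $\xi$.

**Descent Phase.** This phase consists of $\ell$ *epochs*. An epoch receives a point $x_0$ and a radius $r$. Put $z_0=x_0$, $a_t=t/(4L)$ and $A_t=t(t+1)/(8L)$. Step $t=1,\dots,N$ is as follows.

1. The server broadcasts $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$.
2. In a fixed order, each team member sends $P$ messages. Each encodes $a_t\bar g/(kPr)$, where $\bar g$ is the mean of $B$ fresh gradients at $y_t$.
3. The epoch *aborts* as soon as the squared norms of its messages sum to more than $\xi/8$. This is checked after every message.
4. The server sets $z_t=z_{t-1}-r\sum v$, summing over the messages $v$ of this step, and $x_t=(A_{t-1}x_{t-1}+a_tz_t)/A_t$. The epoch aborts if $\|z_t-x_0\|>3r$.

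An epoch that aborts returns $(x_0,2r)$. Otherwise it returns $(x_N,r/2)$.

**Voting Phase.** In $\mathrm{Vote}(x,\theta)$, each worker draws $\lceil40\ell/m\rceil$ groups of $\lfloor256\sigma^2\rfloor+1$ gradients at $x$. It votes yes if more than half of the group means have norm at most $\theta/2$. The server accepts if more than $n/2$ workers vote yes.

**Audit Phase.** The leader audits each epoch of its segment separately. Let $v_1,v_2,\dots$ be the messages it overheard in the epoch. For each $v_s$ it produces a *twin* $v_s'$ by following the sender's instructions with its own fresh gradients and coins.

For step $t$, define the linear map
$$\Lambda_tv=\Big(\iota_t(v),\ v,\ \frac{\langle v,z_{t-1}-x_0\rangle}{3r}\Big),$$
where $\iota_t(v)\in(\mathbb R^d)^N$ has $v$ in position $t$ and zeros elsewhere. Suppose message $s$ was sent by worker $j$ in step $t$. Let $F_s(v)$ be a vector with blocks $0,1,\dots,n$. Blocks $0$ and $j$ equal $(\Lambda_tv,\|v\|^2/\xi)$, and the others are zero. Then
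$$\|\Lambda_tv\|^2\le3\|v\|^2,\qquad\text{and}\qquad \|F_s(v)\|^2\le8\|v\|^2\ \text{ if }\|v\|\le\xi. \tag{1}$$

The leader computes
$$M_s=\sum_{s'\le s}\big(F_{s'}(v_{s'})-F_{s'}(v'_{s'})\big).$$
The epoch is *flagged* if some $M_s$ has norm greater than $1/16$. In that case, let $M$ be the first such sum, and let $M^j$ be its part due to worker $j$. The leader adds
$$c_j=\langle M^j,M\rangle/\|M\|^2$$
to its score for $j$. In an unflagged epoch, all $c_j$ are zero.

Write $c(J)=\sum_{j\in J}c_j$. In a flagged epoch the $c_j$ sum to $1$. Also $|c_j|\le2$, because both nonzero blocks of $M^j$ equal block $j$ of $M$.

**Algorithm 1: Echo-Audit**

```
Server: w ← w⁰, i ← 0
for each segment, with leaders in round-robin order:
    /* Descent Phase */
    the leader broadcasts its team S
    r₀ ← 3θ_i/μ;  (x, r) ← (w, r₀)
    repeat ℓ times: (x, r) ← Epoch(x, r) with team S
    w' ← projection of x onto the ball of radius r₀ about w
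    /* Voting Phase */
    if Vote(w', θ_{i+1}) accepts:    (w, i) ← (w', i+1)
    else if Vote(w, 3θ_i) rejects:   i ← i−1
    /* Audit Phase */
    every worker spends ℓNPB rounds auditing the last segment it led
Output at any time: projection of w onto the ball of radius R about w⁰
```

Auditing a segment needs at most $k\ell NPB$ gradients. A leader has $n\ge k$ audit phases before its next turn, so it finishes in time. We pad all segments to the same length.

## 4 Convergence Analysis

A mean-square bound of $e^{-\Omega(T/\tau)}$ requires the probability of a long stall to be equally small. We therefore bound exponential moments of the scores. The proof never needs to identify an individual worker as faulty.

In the analysis, we draw each twin at the same time as its message and hide it until the audit. This does not change the law of the execution. Statements about an epoch are conditional on everything before it, including earlier twins.

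### 4.1 Convergence Rate Analysis

We begin with the cost and the behavior of one epoch. The proofs are in Appendix A.

**Lemma 1.** *The unclipped encoding of $x$ has mean $x$ and second moment at most $(\pi d/q)\|x\|^2+4^{-I}$. Moreover,*
$$\nu:=\frac{\pi d}{q}\Big(1+\frac{\sigma^2}B\Big)\le51k,$$
*and a segment takes $O(\ell\tau)$ rounds.*

Consider an epoch with input $(x_0,r)$, and put $D=\|x_0-w^*\|$. Call it *correct* if one of the following holds:

- it aborts, and $D>r$;
- it does not abort, and $\|x_N-w^*\|\le\max\{D,r\}/4$.

**Lemma 2.** *For an epoch with a fault-free leader, there is an event, called unlucky, of probability at most $3\cdot10^6/(P\xi)$ with the following property. If the epoch is neither unlucky nor flagged, then it is correct.*

Thus the adversary can rarely damage an epoch without raising the scores. The next lemma shows that little of the increase falls on fault-free workers.

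**Lemma 3.** *For an epoch with a fault-free leader, every fixed $J\subseteq\mathcal H$ and every $x>0$,*
$$\Pr\big(|c(J)|\ge x\big)\le2\exp\big(-x^2/(4096\xi)\big).$$

Let $U$ be the indicator of the unlucky event. By Lemma 3, $\mathbb Ee^{3|c(J)|}\to1$ as $\xi\to0$, uniformly in all other parameters. For $X\ge0$ we have $e^{U+X}\le1+e(e^X-1)+2U$. We can therefore fix absolute constants, first $\xi$ and then $P$, such that
$$\mathbb E\exp\big(U+3|c(J)|\big)\le e^{1/400}\qquad\text{for every fixed }J\subseteq\mathcal H. \tag{2}$$

### 4.2 Proof of Convergence

Assume $n>2f$ throughout this subsection. The following lemmas are proved in Appendix B.

**Lemma 4.** *Fix $K$. With probability at least $1-e^{-\ell K/400}$, the segments with fault-free leaders among the first $K$ contain at most*
$$\ell K/200+n^2+2nf\ell$$
*incorrect epochs in total.*

Call a segment *spoiled* if more than $\ell/12$ of its epochs are incorrect.

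**Lemma 5.** *If a segment is not spoiled and $\|w-w^*\|\le r_0$, then $\|w'-w^*\|\le2^{-\ell/2}r_0$.*

Call $\mathrm{Vote}(x,\theta)$ *wrong* if it accepts when $\|\nabla Q(x)\|>\theta$, or rejects when $\|\nabla Q(x)\|\le\theta/3$.

**Lemma 6.** *Conditional on the past, a vote is wrong with probability at most $2^{-39\ell}$.*

**Theorem 7.** *Suppose Assumptions 1–3 hold and $n>2f$. Against every adversary, and for all $T\ge Cn(f+1)\ell\tau$, Echo-Audit satisfies*
$$\mathbb E\|w^T-w^*\|^2\le9R^2e^{-T/(C\tau)},$$
*where*
$$\tau=\sqrt\kappa\left(1+\frac{\sigma^2}{n}+\frac db+\sigma\sqrt{\frac db}\right)+\frac{\sigma^2}{n-2f}.$$

*Proof.* For the server's state $(w,i)$, let $u$ be the least nonnegative integer with $\|\nabla Q(w)\|\le\theta_{i-u}$. Put $\Psi=i-2u$. Initially $\Psi=0$, and at all times
$$\|w-w^*\|\le\theta_\Psi/\mu=\kappa R\,2^{-\ell\Psi/4}. \tag{3}$$

**Part A: segments without a wrong vote.** There are three outcomes.

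- The candidate is accepted. Then $i$ increases and $u$ becomes zero, so $\Psi$ increases by at least one.
- The second vote rejects. Then $\|\nabla Q(w)\|>\theta_i$, so $u\ge1$. Both $i$ and $u$ decrease by one, and $\Psi$ increases by one.
- The state does not change. The second vote accepted, so $\|\nabla Q(w)\|\le3\theta_i$ and $\|w-w^*\|\le r_0$.

In the third case the segment must be spoiled. Otherwise Lemma 5 would give
$$\|\nabla Q(w')\|\le3\kappa\theta_i2^{-\ell/2}\le\theta_{i+1}/3,$$
and the candidate would have been accepted.

**Part B: segments with a wrong vote.** The projection ensures that
$$\|\nabla Q(w')\|\le\theta_{i-u}+3\kappa\theta_i\le\theta_{i-u-1}.$$
Accepting $w'$ thus raises $i$ by one and $u$ by at most two. Lowering $i$ does not raise $u$. Hence $\Psi$ falls by at most three. Together with Part A, this gives, after $K$ segments,
$$\Psi\ge\#\{\text{unspoiled segments}\}-4\,\#\{\text{segments with a wrong vote}\}. \tag{4}$$

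**Part C: counting.** At least $K/2-n$ segments have fault-free leaders. On the event of Lemma 4, at most $0.06K+12n+24nf$ of them are spoiled, since $\ell\ge n$.

By Lemma 6, the probability that at least $K/20$ segments contain a wrong vote is at most $2^K2^{-38\ell K/20}\le e^{-\ell K/400}$. So, for $K\ge600n(f+1)$, with probability at least $1-2e^{-\ell K/400}$,
$$\Psi\ge0.24K-13n-24nf\ge K/5.$$

**Conclusion.** On this event, (3) and $\kappa\le2^{\ell/4}$ give $\|w-w^*\|\le R\,2^{-\ell K/40}$. The final projection does not increase the error and always bounds it by $2R$. The mean-square error is therefore at most
$$R^22^{-\ell K/20}+8R^2e^{-\ell K/400}\le9R^2e^{-\ell K/400}.$$
By Lemma 1, $T$ rounds contain $K=\Omega(T/(\ell\tau))$ complete segments. ∎

When the noise is small, one worker can supply accurate gradients and the audit is unnecessary. The *single-worker variant* makes these changes:

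- The server picks each leader uniformly at random, and the team is the leader alone.
- The parameters are $k=1$, $q=d$, $B=\lceil1+\sigma^2\rceil$ and $\ell=\lceil4\log_2(9\kappa)\rceil$.
- A vote uses one group of $\lfloor1600\sigma^2n/m\rfloor+1$ gradients per worker.
- There is no audit phase.

**Theorem 8.** *Under the hypotheses of Theorem 7, the single-worker variant satisfies $\mathbb E\|w^T-w^*\|^2\le9R^2e^{-T/(C\tau')}$ for every $T\ge0$, where*
$$\tau'=\sqrt\kappa\log(2\kappa)\Big(1+\sigma^2+\frac db\Big)+\frac{n\sigma^2}{n-2f}.$$

The proof is in Appendix B.4.

### 4.3 Communication Complexity

We now show that every term of $\tau^*$ is necessary. The first tool limits what a transcript can reveal about a noisy mean. It combines the Fisher information method of Barnes, Han and Özgür [25] with the log-Sobolev argument of Aras et al. [26]. Both proofs for this subsection are in Appendix C.

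**Lemma 9.** *Let $v$ be uniform on $[-d^{-1/2},d^{-1/2}]^d$, and let $s>0$. Suppose each worker holds $h$ samples from $\mathcal N(v,(s^2/d)\mathrm{Id})$, all independent given $v$. The transcript $\Pi$ of any deterministic broadcast protocol with $\beta$ bits satisfies $\mathrm I(v;\Pi)\le h\beta/s^2$, where mutual information is measured in nats.*

We apply the lemma at a sequence of nested scales, in the tradition of [28]. Gradients reveal nothing about one scale until the algorithm has located the previous one.

**Theorem 10.** *Let $\kappa\ge2$, $d\ge n$, $b\ge n$ and $n>2f$. For every algorithm in the model of Section 2.1 and every $T$, there are an adversary and an instance satisfying Assumptions 1 and 2, with $\|w^0-w^*\|\le R$, such that*
$$\mathbb E\|w^T-w^*\|^2\ge C^{-1}R^2e^{-CT/\tau^*}.$$
*If $n\le2f$, the worst-case mean-square error is at least $R^2$ for every $T$.*

**Analysis.** For fixed $\kappa\ge2$, under the hypotheses of Theorems 7 and 10, the minimax error is $R^2e^{-\Theta(T/\tau^*)}$ after the start-up period. The bounds have three further consequences.

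First, few bits suffice. A budget of $b=(1+\min\{\sigma^2,n\})d$ makes both bit terms $O(1+\sigma^2/n)$. For $\sigma\le1$ and $d\ge n\log_2\log_2(4n\kappa)$, a total of $d$ bits per round gives $\tau=O(\sqrt\kappa)$, even at $n=2f+1$. This is the order attained by accelerated descent with exact gradients and no faults.

Second, faults affect the exponent only through $\sigma^2/(n-2f)$. This term is not multiplied by the compression ratio or by any function of $\kappa$. Whenever it dominates $\tau$, our exponent is optimal up to an absolute constant for all $\kappa\ge2$. For $f\le0.49n$, our exponent has the same order as for $f=0$.

Third, in the regime $\sigma<1/\sqrt n$ of Echo-CGC, Theorems 8 and 10 match for fixed $\kappa\ge2$ without any start-up period. Both $\tau'$ and $\tau^*$ are then of order $1+d/b$.

## 5 Summary

Echo-Audit removes the restrictions of Echo-CGC on the noise and on the number of faults, apart from the necessary condition $n>2f$. For a fixed condition number, its exponent has the optimal dependence on the workers, faults, noise, dimension and bit budget.

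Two questions remain open here: (i) how far the start-up period of Theorem 7 can be shortened; and (ii) how the optimal exponent depends on $\kappa$ in every regime.

## A Proof of Lemmas in Section 4.1

### A.1 Proof of Lemma 1

The case $x=0$ is immediate. Otherwise, rotational symmetry gives $\mathbb E\omega=\eta_d\sqrt q\,x/\|x\|$, so the encoding is unbiased.

For a standard Gaussian vector $Z$, we have $\sqrt{2/\pi}=\eta_d\,\mathbb E\|Z\|\le\eta_d\sqrt d$. Hence $\lambda^2\le\pi d\|x\|^2/(2q)$. If $\lambda\ge\xi2^{-I}$, then $\hat\lambda\le2\lambda$, so $\mathbb E\hat\lambda^2\le2\lambda^2$. Otherwise $\hat\lambda^2\le4^{-I}$. Since $\|\omega\|=1$, the moment bound follows.

Next, $d/q\le1+dn/(Bb)$. The choice of $B$ gives
$$\nu\le\pi\Big(1+\frac{\sigma^2}B+\frac{dn}{Bb}+\frac{dn\sigma^2}{B^2b}\Big)\le4\pi n\le51k.$$

By Assumption 3, a message has $O(Bb/n)$ bits. A step therefore takes $O(B)$ rounds for sampling and transmission. The descent and audit phases take $O(\ell NB)$ rounds. Announcing the team takes one round. The votes take $O(\ell(1+\sigma^2)/m)$ rounds, because $\ell\ge m$. The total is $O(\ell\tau)$. ∎

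### A.2 Proof of Lemma 2

Rescale the argument by $1/r$ and $Q$ by $1/r^2$, so that $r=1$. Put $\nabla_t=\nabla Q(y_t)$ and $G^2=\sum_ta_t^2\|\nabla_t\|^2$, summing over all steps that begin.

Call a step *complete* if the server computes $z_t$. Only the last step can be incomplete. For a complete step, define $\hat g_t$ by $z_t=z_{t-1}-a_t\hat g_t$. For an incomplete step, set $\hat g_t=\nabla_t$ and define $z_t,x_t$ accordingly, for the analysis only. Let
$$e_t=\hat g_t-\nabla_t,\qquad \Delta=\sum_t\Lambda_t(a_te_t).$$

**A deterministic inequality.** We have $x_t-y_t=-a_t^2\hat g_t/A_t$ and $La_t^2\le A_t/2$. Smoothness, convexity and the update of $z_t$ give, respectively,
$$\begin{aligned}
A_tQ(x_t)&\le A_tQ(y_t)-a_t^2\langle\nabla_t,\hat g_t\rangle+\tfrac14a_t^2\|\hat g_t\|^2,\\
A_tQ(y_t)&\le A_{t-1}Q(x_{t-1})+a_tQ(w^*)+a_t\langle\nabla_t,z_{t-1}-w^*\rangle,\\
\tfrac12\|z_t-w^*\|^2&=\tfrac12\|z_{t-1}-w^*\|^2-a_t\langle\hat g_t,z_{t-1}-w^*\rangle+\tfrac12a_t^2\|\hat g_t\|^2.
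\end{aligned}$$
Also,
$$\tfrac34\|\hat g_t\|^2-\langle\nabla_t,\hat g_t\rangle=-\tfrac14\|\nabla_t\|^2+\tfrac12\langle\nabla_t,e_t\rangle+\tfrac34\|e_t\|^2\le-\tfrac18\|\nabla_t\|^2+\tfrac54\|e_t\|^2.$$
Thus $\Phi_t=A_t(Q(x_t)-Q(w^*))+\frac12\|z_t-w^*\|^2$ satisfies
$$\Phi_t-\Phi_{t-1}\le-a_t\langle e_t,z_{t-1}-w^*\rangle-\tfrac18a_t^2\|\nabla_t\|^2+\tfrac54a_t^2\|e_t\|^2.$$
Sum over $t$, and split $z_{t-1}-w^*$ as $(x_0-w^*)+(z_{t-1}-x_0)$. The three components of $\Delta$ bound the three error sums. The final value $\Phi$ therefore satisfies
$$\Phi+\tfrac18G^2\le\tfrac12D^2+(D+3)\|\Delta\|+\tfrac54\|\Delta\|^2. \tag{5}$$

**The unlucky event.** Condition on all real messages of the epoch. This fixes $G$ and the maps $\Lambda_t$. The unclipped twins $\hat v_s$ are independent, and those of step $t$ have mean $a_t\nabla_t/(kP)$. Lemma 1 gives
$$\mathbb E\sum_s\|\hat v_s\|^2\le\frac{\nu}{kP}G^2+NkP\,4^{-I}\le\frac{51}P(1+G^2).$$
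Let $\Delta'=\sum_s\Lambda_{t(s)}(\hat v_s-\mathbb E\hat v_s)$, where $t(s)$ is the step of message $s$ and the sum covers complete steps. By independence and (1), $\mathbb E\|\Delta'\|^2\le153(1+G^2)/P$. Declare the epoch unlucky if
$$\sum_s\|\hat v_s\|^2+\|\Delta'\|^2>10^{-4}\xi(1+G^2).$$
Markov's inequality gives the claimed probability.

**Correctness.** Suppose the epoch is neither unlucky nor flagged. Let $W$ and $W'$ be the sums of squared norms of its messages and of their twins. The abort rule gives $W\le\xi/8+\xi^2$. The last coordinate of block $0$ gives $|W-W'|\le\xi/16$. Hence $W'\le\xi/4$, and at most $1/(4\xi)$ twins were clipped.

With sums over complete steps,
$$\Delta=\sum_s\Lambda_{t(s)}(v_s-v_s')+\sum_s\Lambda_{t(s)}(v_s'-\hat v_s)+\Delta'.$$
The first sum is zero or a component of some $M_s$. The second involves only clipped twins, so Cauchy–Schwarz applies with at most $1/(4\xi)$ terms. We obtain
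$$\|\Delta\|\le\frac1{16}+\Big(\frac{\sqrt3}2+\sqrt\xi\Big)\frac{\sqrt{1+G^2}}{100}\le\frac3{40}+\frac G{80}.$$

Put $\bar D=\max\{D,1\}$. Then $(D+3)\|\Delta\|\le0.325\bar D^2+G^2/40$ and $\frac54\|\Delta\|^2\le0.015+G^2/2560$. Substitution in (5) yields
$$\Phi+G^2/11\le\bar D^2.$$

If $D\le1$, then $G^2\le11$, so $W\le12\cdot10^{-4}\xi+\xi/16<\xi/8$. The last $z_t$ also satisfies $\|z_t-x_0\|\le\sqrt2+1<3$. Thus neither abort rule applies when $D\le1$.

Finally, suppose the epoch does not abort. Strong convexity and $A_N\ge N^2/(8L)$ give
$$\|x_N-w^*\|^2\le\frac{2\Phi}{\mu A_N}\le\frac{16\kappa\bar D^2}{N^2}\le\frac{\bar D^2}{16}.\qquad∎$$

### A.3 Proof of Lemma 3

We use an inequality in the style of [23, 24] and include its proof. Let $X_1,X_2,\dots$ be adapted Euclidean random vectors, each symmetric conditional on the past. For $x,V>0$,
$$\Pr\Big(\exists s:\ \Big\|\sum_{i\le s}X_i\Big\|\ge x,\ \sum_{i\le s}\|X_i\|^2\le V\Big)\le2e^{-x^2/(2V)}. \tag{6}$$
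Indeed, $t\mapsto\cosh\sqrt t$ is convex. For given $\|a\|$ and $\|y\|$, the left side below is therefore largest when $a$ and $y$ are parallel:
$$\tfrac12\big(\cosh\|a+y\|+\cosh\|a-y\|\big)\le\cosh\|a\|\cosh\|y\|\le e^{\|y\|^2/2}\cosh\|a\|.$$
It follows that $\cosh(\lambda\|\sum_{i\le s}X_i\|)\exp(-\frac{\lambda^2}2\sum_{i\le s}\|X_i\|^2)$ is a nonnegative supermartingale. The maximal inequality with $\lambda=x/V$ proves (6).

When a step begins, draw all messages of $J\cap S$ for that step, with their twins, whether or not they are later sent. List the differences $F_s(v_s)-F_s(v_s')$ in transmission order. The map $F_s$ is fixed when its step begins. Given the earlier steps and the earlier pairs in this list, $v_s$ and $v_s'$ are independent and identically distributed. The differences are therefore conditionally symmetric.

Suppose the epoch is first flagged at message $s$. Before that message, the real squared norms sum to at most $\xi/8$. The squared norms of the twins sum to at most $\xi/8+\xi/16$. Including message $s$, both sums are at most $\xi/4$. By (1), the squared norms of all differences up to $s$ sum to at most $8\xi$.

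The vector $\sum_{j\in J}M^j$ is a partial sum of our list, and $|c(J)|\le16\|\sum_{j\in J}M^j\|$. The adversary may influence which partial sum it is, but (6) covers all of them. Apply (6) with $x/16$ and $V=8\xi$. ∎

## B Proofs in Section 4.2

### B.1 Proof of Lemma 4

For each fault-free leader $p$, put
$$Y_p=\max_{J\subseteq\mathcal H}\ \sum_{\text{epochs led by }p}|c(J)|,$$
where only the first $K$ segments are included. We count all audits of these segments, even those that finish later. Throughout, the scores that $p$ assigns to any subset of $\mathcal H$ sum to at most $Y_p$.

Fix $j\in\mathcal B$. If $p$ never selects $j$, its score is zero. Otherwise, consider the last segment in which $p$ selects $j$. At most $k-1<n/4$ fault-free workers are in that team, so more than $n/4$ are outside it. Each of them has a score at least that of $j$. Hence the score of $j$ is at most $4Y_p/n$ at that time. It later increases by at most $2\ell$.

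The number of flagged epochs led by $p$ equals the sum of its final scores. This is at most
$$Y_p+f(4Y_p/n+2\ell)\le3Y_p+2f\ell.$$
By Lemma 2, the number of incorrect epochs is at most $Z+2nf\ell$. Here $Z$ is $3\sum_pY_p$ plus the number of unlucky epochs with fault-free leaders.

There are at most $2^{n^2}$ ways to choose one set $J_p\subseteq\mathcal H$ for each leader. For each fixed choice, apply (2) to the epochs in chronological order. Summing over the choices gives $\mathbb Ee^Z\le2^{n^2}e^{\ell K/400}$. Therefore
$$\Pr(Z>\ell K/200+n^2)\le e^{-\ell K/400}.\qquad∎$$

### B.2 Proof of Lemma 5

For the state $(x,r)$ between epochs, let $u$ be the least nonnegative integer with $\|x-w^*\|\le2^ur$. Put $\psi=\log_2r+2u$. Then $\|x-w^*\|\le2^\psi$, and initially $\psi=\log_2r_0$.

A correct abort doubles $r$ and lowers $u$ by one. A correct epoch without an abort halves $r$ and does not raise $u$. In both cases $\psi$ falls by at least one.

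An incorrect abort raises $\psi$ by at most one. In any epoch without an abort, $x_N$ is a convex combination of the $z_t$, so it lies within $3r$ of $x_0$. Then $u$ rises by at most three, and $\psi$ by at most five.

The total change in $\psi$ is at most $-\ell+6(\ell/12)=-\ell/2$. The ball onto which we project contains $w^*$, so the projection does not increase the error. ∎

### B.3 Proof of Lemma 6

Call a group *inaccurate* if its mean is farther than $\|\nabla Q(x)\|/2$ from $\nabla Q(x)$. By Chebyshev's inequality, this has probability at most $1/64$.

Suppose $\|\nabla Q(x)\|\le\theta/3$ or $\|\nabla Q(x)\|>\theta$. A fault-free worker votes incorrectly only if at least half of its $g=\lceil40\ell/m\rceil$ groups are inaccurate. This has probability at most $2^g64^{-g/2}=4^{-g}$.

A wrong decision needs at least $n/2-f=m/2$ incorrect fault-free votes. These votes are independent, so the probability is at most $2^n4^{-gm/2}\le2^{-39\ell}$. ∎

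### B.4 Proof of Theorem 8

Here $\nu\le2\pi\le51k$. Thus Lemmas 2 and 3 and inequality (2) still hold, with twins drawn only for the analysis. Lemma 5 and inequalities (3) and (4) also remain valid.

If the leader is fault-free, a flagged epoch has $c(S)=1$ with $S\subseteq\mathcal H$. By (2) and Jensen's inequality, an epoch is incorrect with probability at most $\mathbb E(U+3|c(S)|)\le1/400$. The segment is then spoiled with probability at most $0.03$. The leader is fault-free with probability greater than $1/2$.

A worker's single group is inaccurate with probability at most $m/(400n)$. By Markov's inequality, a vote is wrong with probability at most $1/200$.

Each segment therefore contributes to the right side of (4) an amount in $[-4,1]$ with conditional mean at least $0.485-0.04>0.4$. The Azuma–Hoeffding inequality gives $\Pr(\Psi<K/5)\le e^{-K/400}$.

If $K\ge5$ and $\Psi\ge K/5$, then (3) bounds the error by $R\,9^{-K/5}$. The output error never exceeds $2R$. Hence the mean-square error is at most $5R^2e^{-K/400}$ for every $K\ge0$.

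Finally, a step takes $O(1+\sigma^2+d/b)$ rounds, and a vote takes $O(1+\sigma^2n/m)$ rounds. A segment thus takes $O(\tau')$ rounds. ∎

## C Proofs in Section 4.3

### C.1 Proof of Lemma 9

Fix $v$, and let $p_v(\cdot)$ be the law of $\Pi$. Let $\zeta_j$ be the sum of worker $j$'s noise vectors, normalized to be a standard Gaussian vector. Differentiating the Gaussian density gives
$$\nabla_v\ln p_v(\Pi)=\frac{\sqrt{dh}}s\sum_j\mathbb E[\zeta_j\mid\Pi].$$

The event that a given prefix is transmitted is an intersection of events $E_j$, each depending only on the samples of worker $j$. Consequently, the martingale $\mathbb E[\zeta_j\mid\text{prefix}]$ changes only when $j$ speaks. The martingales of different workers are therefore orthogonal.

For a unit vector $e$ and $\lambda>0$, Jensen's inequality gives
$$\exp\big(\lambda\,\mathbb E[\langle e,\zeta_j\rangle\mid E_j]\big)\le e^{\lambda^2/2}/\Pr(E_j).$$
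Optimizing yields $\|\mathbb E[\zeta_j\mid E_j]\|^2\le2\ln(1/\Pr(E_j))$. For a full transcript, the probabilities $\Pr(E_j)$ multiply to $p_v(\Pi)$. Hence
$$\mathbb E\|\nabla_v\ln p_v(\Pi)\|^2\le\frac{2dh}{s^2}\,\mathbb E\ln\frac1{p_v(\Pi)}\le\frac{2dh\beta\ln2}{s^2}.$$

The Gaussian log-Sobolev inequality [27] states that, for a standard Gaussian vector $X$ and a smooth positive function $F$,
$$\mathbb E\Big[F(X)\ln\frac{F(X)}{\mathbb EF(X)}\Big]\le\frac12\,\mathbb E\frac{\|\nabla F(X)\|^2}{F(X)}.$$
Generate $v$ by $v_i=d^{-1/2}\operatorname{erf}(X_i/\sqrt2)$. This map has squared Lipschitz constant $2/(\pi d)$. The probability of each transcript is smooth in $v$, and is either positive everywhere or identically zero. Apply the inequality to each positive one and sum. This gives
$$\mathrm I(v;\Pi)\le\frac1{\pi d}\cdot\frac{2dh\beta\ln2}{s^2}\le\frac{h\beta}{s^2}.\qquad∎$$

### C.2 Proof of Theorem 10

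Take $w^0=0$.

**The fault term.** We use the standard indistinguishability argument; compare [16]. For a unit vector $e$, let $Q_\pm(w)=\frac\mu2\|w\mp Re\|^2$. A stochastic gradient equals $(1+\sigma^2)\nabla Q_\pm(w)$ with probability $1/(1+\sigma^2)$, and is zero otherwise. Assumption 2 holds.

Split the workers into sets $S_+,S_-,S_0$ of sizes $f,f,m$. Under $Q_\pm$, the workers in $S_\mp$ are Byzantine and follow the algorithm as if the cost were $Q_\mp$. Couple all coins in the two executions. With probability at least $(\sigma^2/(1+\sigma^2))^{mT}$, the workers in $S_0$ see only zeros, and the two outputs coincide. Their squared errors then sum to at least $2R^2$. For $\sigma>0$, one of the two instances therefore has
$$\mathbb E\|w^T-w^*\|^2\ge R^2e^{-mT/\sigma^2}. \tag{7}$$
If $n\le2f$, take $S_0$ empty and $|S_\pm|\le f$. The same argument gives error at least $R^2$.

**A nested cost function.** The remaining terms need no faulty workers. Fix a smooth radial function $\chi$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. For $\|v\|\le1$, let $\varphi_v(x)=\chi(x)\langle v,x\rangle$. Then
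$$\nabla\varphi_v(x)=J(x)v,\qquad J(x)=\chi(x)\,\mathrm{Id}+\nabla\chi(x)\,x^\top.$$
An absolute constant $H\ge1$ bounds the operator norms of $J$ and $\nabla^2\varphi_v$.

Put $\epsilon=1/500$, $\rho_1=R/2$ and $\rho_{i+1}=\epsilon\rho_i/(6H)$. Draw $v_1,\dots,v_K$ independently from the cube of Lemma 9, with $K$ chosen below. Set $o_0=0$ and $o_i=o_{i-1}+\rho_iv_i$. Let $V_i$ be the closed ball of radius $\epsilon\rho_i$ about $o_i$, and let $V_0=\mathbb R^d$. Define
$$Q_0(w)=\tfrac12\|w\|^2-\sum_{i=1}^K3H\rho_i^2\,\varphi_{v_i}\Big(\frac{w-o_{i-1}}{3H\rho_i}\Big).$$

The sets $V_i$ are nested. Summand $i$ vanishes outside $V_{i-1}$ and is affine on $V_i$. At any point, at most one summand thus has a nonzero Hessian, and its norm is at most $1/3$. The eigenvalues of $\nabla^2Q_0$ lie in $[2/3,4/3]$, so $Q=\frac32\mu Q_0$ satisfies Assumption 1.

On $V_K$ we have $\nabla Q_0(w)=w-o_K$. Hence $w^*=o_K$, and $\|w^*\|\le R$.

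**The stochastic gradients.** Put $\sigma'=\min\{\sigma,n\sqrt{d/b}\}$ and $s=4\epsilon\sigma'/(9H)$. For $w\in V_{i-1}\setminus V_i$, return $\frac32\mu$ times
$$w-o_{i-1}-\rho_i\,J\Big(\frac{w-o_{i-1}}{3H\rho_i}\Big)(v_i+sZ),\qquad Z\sim\mathcal N(0,\mathrm{Id}/d). \tag{8}$$
Use an independent $Z$ for each worker, round and level $i$. On $V_K$, return the exact gradient.

Expression (8) has mean $\nabla Q_0(w)$ and variance at most $(\rho_iHs)^2$. Outside $V_i$,
$$\|w-w^*\|\ge\epsilon\rho_i-2\rho_{i+1}\ge\tfrac23\epsilon\rho_i,$$
so $\|\nabla Q_0(w)\|\ge\frac49\epsilon\rho_i$. Assumption 2 follows.

**Time spent at one level.** We bound the error averaged over the $v_i$, so we may fix all coins of the algorithm. Treat its output as a query in round $T+1$, and continue arbitrarily afterwards. Let $T_i$ be the first round with a query in $V_i$, with $T_0=1$. Put
$$h=\big\lfloor\max\{d/b,\ s\sqrt{d/b}\}\big\rfloor.$$
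Since $b\ge n$ and $s\le n\sqrt{d/b}$, we have $h\le d$.

Condition on $v_1,\dots,v_{i-1}$ and on all noise of levels below $i$. This determines $T_{i-1}$ and the execution before that round, while $v_i$ remains uniform. We claim that $T_i\ge T_{i-1}+h+1$ with conditional probability at least $1/2$. We may assume that $T_{i-1}$ is finite.

Change the gradients so that (8) is used on all of $V_{i-1}$. The execution is unchanged until the first query in $V_i$. The $h$ rounds starting at $T_{i-1}$ now form a protocol with $hb$ bits, in which each worker holds $h$ samples $v_i+sZ$. Let $\Pi$ be its transcript. If $h\le d/b$, then $\mathrm I(v_i;\Pi)\le hb\le d$. Otherwise $h\le s\sqrt{d/b}$, and Lemma 9 gives $\mathrm I(v_i;\Pi)\le h^2b/s^2\le d$.

The queries in rounds $T_{i-1},\dots,T_{i-1}+h$ are determined by $\Pi$. There are at most $n(h+1)\le d(d+1)\le3^d$ of them.

A ball of radius $\epsilon$ has volume at most $(\epsilon\sqrt{2\pi e/d})^d$. A fixed query therefore lies in $V_i$ with probability at most $(3\epsilon)^d$. If $\Pi$ were independent of $v_i$, some query would lie in $V_i$ with probability at most $(9\epsilon)^d\le e^{-4d}$.

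Let $p$ be the true probability of this event. Data processing for relative entropy gives
$$4dp-\ln2\le\mathrm I(v_i;\Pi)\le d.$$
Thus $p<1/2$, which proves the claim.

**Conclusion.** Take $K=\lceil(T+1)/(h+1)\rceil\le1+T/(h+1)$. With probability at least $2^{-K}$, every level takes at least $h+1$ rounds. Then $T_K>T+1$, and the output lies outside $V_K$. For some choice of the $v_i$,
$$\mathbb E\|w^T-w^*\|^2\ge2^{-K}\epsilon^2\rho_K^2\ge C^{-1}R^2e^{-CT/(h+1)}. \tag{9}$$

If $\sigma'<\sigma$, then $\sigma\sqrt{d/b}\le\sigma^2/n\le\sigma^2/m$. In all cases, therefore, $\tau^*\le C\max\{h+1,\sigma^2/m\}$. The stronger of (7) and (9) proves the theorem. ∎
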